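# A Short Proof for Privacy-Preserving Belief Propagation and Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, complete proof of the theorems of Kearns, Tan and Wortman that belief propagation on trees and Gibbs sampling can be run with two-hop communication so that no single semi-honest vertex learns more than its own output. One identity modulo 2 takes the place of general secure computation. Given private channels, a connected network with at least three vertices needs no cryptographic assumption; the two-vertex network uses oblivious transfer.

## 1 Introduction

This paper gives an elementary proof that inference in a graphical model can be both local and private. Suppose that the firms in a supply network each want to know their own risk of disruption, which depends on the risks of their trading partners. Belief propagation would tell them, but its messages would also expose the partners' affairs. Kearns, Tan and Wortman [9, Theorem 2] showed that on a tree, under standard cryptographic assumptions, each party can learn its own marginal and nothing further. Messages in their protocol travel at most two hops, and no secure computation involves more than three parties. They gave the same guarantees for Gibbs sampling [9, Theorem 3].

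Their argument keeps a mask for every ordered pair of neighbors of a vertex, treats leaves separately, and computes each masked message by invoking the general theorem of secure multiparty computation [7, 8]. For Gibbs sampling they add a second construction, based on shuffled and re-encrypted tables. Both proofs are given in outline, and completing them requires composing the secure computations.

The closest later work is the compiler of Parter and Yogev [10] for distributed algorithms on 2-connected graphs. Applied to the graph of two-hop connections, it already gives privacy without cryptographic assumptions on connected networks with at least three vertices. It relies on the general protocols of Feige, Kilian and Naor [6], run by whole neighborhoods with shared randomness. Secret sharing among nearby parties has also been combined with homomorphic encryption for the max-sum algorithm [12], and with general two-party computation for finding maximal independent sets while hiding the topology [5].

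Our protocol repeats a single step, the *hand-off*, on paths of three vertices. The third vertex helps the first two to multiply, and then keeps a share of the product. The same step therefore both computes and moves data through the network. Each participant in it sees three uniformly random bits, so the privacy of the whole protocol can be checked directly. No general secure computation theorem is invoked, leaves need no special treatment, and one argument covers both algorithms.

The ingredients are classical. Evaluating a circuit on shared bits comes from Goldreich, Micali and Wigderson [8], and the principle that an honest majority can replace cryptographic assumptions from [3, 4]. The identity behind the hand-off is a form of Beaver's multiplication trick [2], also familiar as a randomized encoding of a product [1]. Storing a value between a vertex and a chosen neighbor comes from the Gibbs protocol of [9]. Our contribution is the arrangement of these ideas and the short proof that it allows.

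As in the theorems of [9], the parties are semi-honest and do not collude: each follows the protocol and then studies what it has seen. We establish the guarantees of those theorems for our own protocol, rather than for the protocols named there.

## 2 Background and Tools

### 2.1 Private Computation on a Network

The parties are the vertices of a connected graph $G$ with at least two vertices.¹ The graph, the sizes of the inputs and the schedule of the algorithm are not secret. Vertices at distance one or two can send each other messages. We take these channels to be private, and remove that assumption by encryption at the end of Section 3. The *view* of a vertex consists of its input, the random bits it draws and the messages it receives.

**Definition 1** *Let $f$ be a possibly randomized map from inputs $z=(z_X)$ to outputs $y=(y_X)$, both indexed by the vertices. A protocol computing $f$ is* private *if each vertex $X$ has a polynomial-time randomized simulator $S_X$ such that, for all inputs, the pairs*

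$$(\text{view of } X,\ y) \qquad\text{and}\qquad (S_X(z_X,y_X),\ y)$$

*are computationally indistinguishable. It is* perfectly private *if they have the same distribution.*

This is the standard formal version [7] of the definition in [9]. Whatever $X$ can compute from its view, it can compute from its input and output by first running $S_X$.

When $G$ is a single edge we assume a private protocol for *oblivious transfer*. In this task a sender holds bits $(m_0,m_1)$ and a chooser holds a bit $s$. The chooser's output is $m_s$, and the sender has none. Such a protocol exists if enhanced trapdoor permutations do [7, Section 7.3.2]. For this one graph we also use the sequential composition theorem [7, Theorem 7.3.3]: a two-party protocol that is private when its oblivious transfers are performed by a trusted party remains private when each is replaced by a private protocol.

### 2.2 Split Bits and the Hand-Off

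Arithmetic on bits is modulo 2. A bit $a$ is *split across* an edge $UV$ if $U$ holds a share $a_U$ and $V$ holds a share $a_V$ with $a=a_U+a_V$. We do not require the shares to be random. If two bits are split across an edge, then so is their sum, since each endpoint can add its own shares.

Let $U,V,W$ be distinct vertices such that $UV$ and $VW$ are edges. Suppose that $U$ knows a bit $s$ and $V$ knows a bit $t$. A *hand-off* consists of two steps.

1. $V$ draws fresh independent uniform bits $\alpha,\beta,\gamma$ and sends them to $U$.
2. $W$ receives $A=s+\alpha$ from $U$, $\ B=t+\beta$ from $V$, and $C=\beta s+\gamma$ from $U$.

Then

$$(AB+C)+(\alpha B+\gamma)\;=\;sB+\beta s\;=\;st. \tag{1}$$

The first bracket is known to $W$ and the second to $V$, so $st$ is now split across $VW$.

The views of $U$ and $V$ grow by the uniform triple $(\alpha,\beta,\gamma)$, and the view of $W$ grows by $(A,B,C)$. For fixed $s$ and $t$, the map $(\alpha,\beta,\gamma)\mapsto(A,B,C)$ is a bijection, because one can solve for $\alpha$, $\beta$ and $\gamma$ in turn. Hence $(A,B,C)$ is uniform too. This proves the following.

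**Lemma 1** *A hand-off splits $st$ across $VW$. It adds to each participant's view a triple of bits that is uniform conditioned on the entire earlier execution.*

Now let $a$ and $b$ be split across $UV$, and expand

$$ab\;=\;(a_Ub_U)\cdot 1\;+\;a_U\cdot b_V\;+\;b_U\cdot a_V\;+\;1\cdot(a_Vb_V). \tag{2}$$

Each term is a bit known to $U$ times a bit known to $V$. Four hand-offs and a sum therefore split $ab$ across $VW$. Taking $b=1$ copies $a$ from $UV$ to $VW$.

If $G$ has at least three vertices, every edge shares an endpoint with some other edge. So we can also multiply in place, by forming the product on that other edge and copying it back. This proves our second lemma.

**Lemma 2** *Let $G$ be connected with at least three vertices. With at most eight hand-offs and no other communication, one can*

- *(a) copy a bit split across an edge to any edge that shares an endpoint with it, or*
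- *(b) split across an edge the sum or the product of two bits split across that edge.*

## 3 Private Belief Propagation

We first recall the algorithm [11], in the notation of [9]. The network is a tree $T$. The variable $X_i$ has a finite set of values $\mathcal V(X_i)$ and a set of neighbors $\mathcal N(X_i)$. Its input consists of its non-negative potential $\psi_i$, which incorporates any evidence, and the potentials $\psi_{i,j}$ of its edges. In ordinary arithmetic, the messages are

$$\mu_{i\to j}(x_j)=\sum_{x_i\in\mathcal V(X_i)}\psi_i(x_i)\,\psi_{i,j}(x_i,x_j)\prod_{X_k\in\mathcal N(X_i)\setminus X_j}\mu_{k\to i}(x_i), \tag{3}$$

and the marginals are

$$\mathbf P[X_i=x_i]=\frac1Z\,\psi_i(x_i)\prod_{X_j\in\mathcal N(X_i)}\mu_{j\to i}(x_i), \tag{4}$$

where $Z>0$ makes the values in (4) sum to one. Following [9], potentials, messages and their products are $n$-bit natural numbers, and marginals are reported to a fixed finite precision.²

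We need only one property of this algorithm. Consider a Boolean circuit in which every gate is *owned* by a vertex and has one of three types:

- an *input gate*, which holds a constant or a bit of its owner's input;
- a *coin gate*, which holds an independent uniform bit;
- an *arithmetic gate*, which holds the sum or product modulo 2 of two earlier gates.

The output of each vertex is a list of gates that it owns. We call the circuit *local* if each operand of a gate is owned by that gate's owner or by one of its neighbors.

Belief propagation is a local circuit. Let $X_i$ own subcircuits that evaluate (3) for each of its neighbors, and one that evaluates (4), including the division. Schoolbook arithmetic makes their size polynomial in $n$, the degree of $X_i$ and the numbers of values. They read only the input of $X_i$ and messages owned by its neighbors. The wiring is acyclic, since the message $\mu_{i\to j}$ from the subtree on $X_i$'s side of the edge uses only messages from smaller subtrees. Coin gates will be needed only in Section 4.

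### 3.1 Share Propagation and the Private Protocol

We now evaluate an arbitrary local circuit privately, assuming at first that $G$ has at least three vertices.

**The protocol.** Each vertex $X$ fixes a neighbor $X^*$. We process the gates in a fixed topological order, coin gates first, and split the value of every gate owned by $X$ across the edge $XX^*$.

- For an input gate, $X$ takes the bit as its share and $X^*$ takes $0$.
- For a coin gate, $X$ and $X^*$ each draw a uniform share.
- For an arithmetic gate, each operand owned by a neighbor $Y$ is copied from $YY^*$ to $YX$ and then to $XX^*$ by Lemma 2(a). A copy is skipped when its two edges coincide. Both operands are now split across $XX^*$, and Lemma 2(b) applies.

In a final step, each $X^*$ sends $X$ its shares of the output gates of $X$.

The coin gates receive independent uniform values, and by induction every other gate is split correctly. So the outputs have the required distribution. Each gate costs a constant number of hand-offs, and the three participants in a hand-off are within two hops of one another.

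**Privacy.** Fix all the inputs and a vertex $X$. Let $c$ list the values of the coin gates. Let $R$ list the bits that $X$ draws or receives before the final step; its length is fixed by the protocol. We claim that $R$ is uniform conditioned on $c$.

The list $R$ begins with the shares that $X$ draws for coin gates, at most one per gate. Either of two independent uniform bits is independent of their sum, so this part of $R$ is uniform given $c$. The rest of $R$ consists of one triple for each hand-off involving $X$. By Lemma 1, each triple is uniform given the earlier execution, which determines both $c$ and the preceding part of $R$. The claim follows. Since the outputs $y$ are determined by $c$ and the fixed inputs, $R$ is uniform and independent of $y$.

The shares that $X$ holds of its own output gates form a string $\sigma(z_X,R)$, which it computes efficiently by following the protocol. The message it receives in the final step must be the bitwise sum $y_X+\sigma(z_X,R)$. Its entire view is thus

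$$\bigl(z_X,\ R,\ y_X+\sigma(z_X,R)\bigr). \tag{5}$$

The simulator draws a uniform $R$ and outputs (5). Jointly with $y$, this has exactly the distribution of the real view.

**A single edge.** If $G$ is the edge $UV$, nothing needs to be copied. To multiply, expand as in (2) and split each term $st$ by one oblivious transfer, as in [7, 8]. Namely, $V$ draws a bit $\gamma$, keeps it as its share, and offers $(\gamma,\gamma+t)$. Then $U$ chooses with $s$ and obtains the share $\gamma+st$. If a trusted party performs the transfer, each view grows by one bit that is uniform given the earlier execution. The privacy argument above therefore applies, with these bits in place of the triples. The composition theorem of Section 2.1 then removes the trusted party.

This completes the proof of the following theorem.

**Theorem 1** *On a connected graph with at least three vertices and private two-hop channels, every local circuit can be evaluated with perfect privacy against any single semi-honest vertex. The protocol sends $O(1)$ bits per gate, and each of its steps involves at most three vertices. On a single edge, every local circuit can be evaluated privately in polynomial time if oblivious transfer exists.*

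Applying it to the circuit for (3) and (4) gives the main theorem of [9].

**Theorem 2** *Assume that oblivious transfer exists. In the model of Section 2.1, every tree $T$ has a polynomial-time protocol in which each variable $X_i$ learns its marginal $\mathbf P[X_i]$, and nothing that it could not compute in polynomial time from that marginal and its own potentials. Messages pass only between variables at distance at most two in $T$, and no subprotocol involves more than three variables. If $T$ has at least three vertices, oblivious transfer is not needed and the privacy is perfect.*

We close the section with four remarks.

**The Assumption Is Necessary:** Private belief propagation on a single edge contains oblivious transfer. Let $X_1$ range over pairs of bits $(s,m)$, let $X_2$ range over pairs $(m_0,m_1)$, and let $\psi_{1,2}$ be the indicator of $m=m_s$. The chooser takes $\psi_1$ to be the indicator that $s$ is its choice, and the sender takes $\psi_2$ to be the indicator of its pair. The two marginals are then point masses at $(s,m_s)$ and $(m_0,m_1)$. Thus any assumption that yields the theorem of [9] for all trees also yields oblivious transfer.

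**Overheard Messages:** Suppose that vertices can read traffic addressed to others, for instance because they relay it. Given semantically secure public-key encryption, let each vertex announce a key within two hops, and encrypt every message for its recipient. The simulator for $X$ generates the keys, simulates and encrypts the traffic to and from $X$, and fills in all other traffic with encryptions of zeros. The pattern of messages is fixed in advance, and $X$ holds neither the secret key nor the encryption randomness of any replaced ciphertext. Replacing these ciphertexts one at a time therefore shows that the real and simulated views are indistinguishable. Our theorems thus hold without private channels, with computational privacy and polynomial overhead.

**Leaves:** The protocol of [9] gives a leaf its unnormalized incoming message, from which the leaf can compute $Z$. This is more than its marginal implies, since doubling another variable's potential doubles $Z$ and changes no marginal. The leak is easily repaired there by normalizing inside a secure computation. It does not arise here, because only the result of the division in (4) is revealed.

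**Loopy Propagation and Partial Outputs:** A fixed number of rounds of loopy belief propagation at fixed precision is also a local circuit. So is belief propagation followed by any efficient function of each marginal, such as a threshold test. Theorem 1 applies to both.

## 4 Private Gibbs Sampling

Gibbs sampling needs no further protocol. As in [9], let the variables be binary, and let the input of a variable $X_i$ of degree $d$ be the table of the $2^d$ probabilities

$$T_i(\vec x)=\mathbf P[X_i=1\mid \mathcal N(X_i)=\vec x],$$

each given as a multiple of $2^{-n}$.³ An update of $X_i$ sets it to $1$ with probability $T_i(\vec x)$ and to $0$ otherwise, where $\vec x$ lists the current values of its neighbors. Fix a schedule of $r$ updates. A random schedule is drawn beforehand and is not secret.

Represent each initial value by a coin gate or an input gate. For each update of $X_i$, let $X_i$ own the following gates:

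- $n$ coin gates, read as an integer $u\in\{0,\dots,2^n-1\}$;
- a multiplexer that selects $T_i(\vec x)$ from the table, addressed by the gates holding the neighbors' current values;
- a comparator that outputs the new value of $X_i$, which is $1$ exactly when $u<2^nT_i(\vec x)$.

This takes $O(n2^d)$ gates, which is linear in the size of the table. The output of each variable is its last value. The circuit is local and reproduces the Gibbs chain exactly, so Theorem 1 gives the sampling theorem of [9].⁴

**Theorem 3** *Assume that oblivious transfer exists. In the model of Section 2.1, for tables as above and any schedule of $r$ updates, there is a polynomial-time protocol whose outputs are jointly distributed as the state of the Gibbs sampler after those updates. Each variable learns its own final value and nothing further. Messages travel at most two hops, and no subprotocol involves more than three variables. On a connected network with at least three vertices, oblivious transfer is not needed and the privacy is perfect.*

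## Footnotes

¹ Different components of a network can be treated separately, and an isolated vertex computes its output without receiving any message.

² Exact fractions in lowest terms would serve equally well. What matters is that the reported string is efficiently computable and depends only on the marginal.

³ Rounding arbitrary probabilities to this precision changes the distribution after $r$ updates by at most $r2^{-n}$ in total variation.

⁴ A remark following that theorem in [9] also asserts privacy against coalitions. It is not part of the theorem, and we make no such claim: the two endpoints of an edge can together read every bit split across it.
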